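# STRICT COMPLEMENTARITY UNDER MESH REFINEMENT IN A PARAMETRIC INVERSE PROBLEM FOR AMERICAN OPTIONS: A DETERMINANTAL LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares identification of a local volatility from American put prices is studied under refinement of a monotone discretization. The interest rate is positive, and the volatility is smooth, fixed near expiry, and described by finitely many parameters. The Hessian of the continuous problem is shown to be the sum of the matrix used by active-set methods and a free boundary term. Near a minimizer at which the Hessian and the former matrix are positive definite, the data are given a small random perturbation. Under a generic constraint qualification, the mean numbers of discrete C-stationary points, local minimizers, and strictly complementary stationary points converge to expected ratios of determinants. If the fitted prices lie above the data, the biactive nodes converge, conditionally on the data, to a determinantal point process on the exercise boundary. Consequences for an active-set-Newton solver are derived.

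**Key words.** American options, inverse problem, MPECs, strict complementarity, determinantal point process, active-set-Newton solver

**AMS subject classifications.** 35R35, 35R30, 90C33, 65K15, 60G55

## 1. Introduction

The holder of an American put may sell an asset for the strike $K$ at any time up to expiry. In a local volatility model the price solves a parabolic complementarity system, and a free boundary $x=s(t)$ separates exercise from continuation. Fitting the volatility to prices is therefore a mathematical program with equilibrium constraints (MPEC). Optimality conditions and first-order sensitivities go back to Achdou [1]; see also [2]. Hintermüller and Tber [10] derived conditions of C-stationarity type and solved their discrete form by the active-set-Newton method of [9]. That method presupposes strict complementarity: there is no *biactive* node, at which the state and its multiplier both vanish.

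For an interest rate $r>0$ the continuous problem is strictly complementary, because the multiplier equals $rK$ in the exercise region [1]. This raises the following question. *Does the solution of the discretized inverse problem inherit strict complementarity on fine meshes? If not, how many nodes are biactive, and where are they?*

We answer it for smooth volatilities that depend on a parameter $a\in\mathbb R^m$ and are fixed near expiry. The reduced objective turns out to be of class $C^2$, with Hessian
$$H=H_0+\Gamma[\pi],\qquad \Gamma[\pi]=\int \pi(t)\,\nabla_a s(t)\,\nabla_a s(t)^\top dt .$$
Here $H_0$ is the Hessian obtained by freezing the exercise region, and $\pi$ is $rK$ times the slope of the adjoint state at the free boundary. After discretization, the curvature $\Gamma[\pi]$ is carried entirely by kinks of the objective.

Suppose that $H$ and $H_0$ are positive definite at a critical point, and that the discrete problems satisfy the linear independence constraint qualification (LICQ), which we show to be generic. Perturb the data by a small random vector with a continuous density in $m$ suitable directions. As the mesh is refined, the mean numbers of nearby C-stationary points, local minimizers, and strictly complementary stationary points tend to the expectations of
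$$\frac{\det(H_0+\Gamma[|\pi|])}{\det H},\qquad \frac{\det(H_0+\Gamma[\pi^+])}{\det H},\qquad \frac{\det H_0}{\det H}.$$
If $\pi\ge0$, the times of the biactive nodes converge in law to a point process which, given the data, is determinantal with kernel
$$\mathsf K(t,t')=\sqrt{\pi(t)}\;\nabla_a s(t)^\top H^{-1}\nabla_a s(t')\,\sqrt{\pi(t')}. \tag{1.1}$$
The limiting probability of strict complementarity can be arbitrarily small. When it fails, the equations of the active-set solver almost surely have no nearby solution.

For a fixed finite-dimensional MPEC, genericity of LICQ and of nondegenerate C-stationary points is known [17, 12]. This theory allows biactive indices but does not say how often they occur. The second variation of an elliptic obstacle problem was computed by Serfaty and Serra [18], and Theorem 2.1 is a parabolic counterpart for coefficient perturbations. Its proof uses the Legendre transform as in [13]; for regularity of exercise boundaries in time, see [4, 7]. Newton differentiability of obstacle solution maps [5] concerns first derivatives, and the mesh dependence studied in [15] concerns iteration counts of primal-dual active set methods.

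Our count starts from an area formula of Kac–Rice type [3]. Such formulas are applied to minimizers at kinks of empirical risks in [19]. Here the kinks are deterministic and coupled through the state equation. We evaluate the limit by the weak continuity of Monge–Ampère measures and a polynomial expansion in the spirit of Hessian measures [6]. We know of no earlier limit law for the biactive set of a discretized obstacle control problem.

Section 2 treats the forward model, and section 3 the least-squares problem and its discretization. Section 4 studies discrete problems with frozen active sets. The limit law is proved in section 5 and applied to the solver in section 6. Section 7 contains an example.

## 2. Forward model

Let $t$ be the time to maturity, $\Omega=(\underline x,\bar x)\ni K$, $Q=(0,T)\times\Omega$, and $P_0=(K-x)^+$. We keep $r>0$, since the simplification $r=0$ in [10] removes early exercise, and we omit the exponential weight used there. Put $u=\sigma^2x^2/2$ and
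$$L=\partial_t-u\,\partial_x^2-rx\,\partial_x+r .$$
The price $P=P_0+y$ is the unique solution of
$$\xi=LP\ge0,\qquad y\ge0,\qquad \xi y=0\quad\text{in }Q, \tag{2.1}$$
with $y=0$ on the parabolic boundary. The state $y$ lies in $\mathcal W=L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$; see [1, 10]. The parameter ranges over an open ball $U\subset\mathbb R^m$, and throughout we assume the following.

**(A1)** We have $u=u_0+\sum_{l=1}^m a_l\varphi_l$, where $u_0/x^2$ and $\varphi_l/x^2$ belong to $C^\infty([0,T]\times[0,\bar x])$. For some $t_0\in(0,T)$, all $\varphi_l$ vanish for $t\le t_0$. Moreover, $0<2u/x^2<\bar\sigma^2$ for $a\in\overline U$, and $0<\underline x<x_\infty:=2rK/(2r+\bar\sigma^2)$.

The number $x_\infty$ is the exercise level of the perpetual put $P_\infty$ with volatility $\bar\sigma$. The symbols $\nabla$ and $\partial_l$ refer to $a$. We set $\mathcal V=L^2(0,T;H^1(\Omega))$ and $\mathcal H=L^2(Q)\times L^2(\Omega)$, with product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ on $\mathcal H$. A function $z$ on $\overline Q$ is identified with $(z,z(T))\in\mathcal H$. Standard parabolic estimates [14] are used freely.

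**THEOREM 2.1.** *There is a function $s(t,a)\in[x_\infty,K)$ such that $\{y>0\}=\mathcal C:=\{x>s(t,a)\}$ in $Q$. For $t>0$, the curve $\Sigma=\{x=s\}$ is smooth and $P$ is smooth on $\overline{\mathcal C}$. Both depend on $a$ in a continuously differentiable way, together with all their derivatives in $(t,x)$.*

*The map $a\mapsto y(a)\in\mathcal H$ is of class $C^2$, with $\nabla y=Z$ and $\nabla^2y=W^0+W^\Sigma$. These functions vanish outside $\overline{\mathcal C}$, for $t\le t_0$, and at $\bar x$. In $\mathcal C$ they solve*
$$\begin{aligned}
LZ_l&=\varphi_lP_{xx}, & Z_l|_\Sigma&=0,\\
LW^0_{jl}&=\varphi_jZ_{l,xx}+\varphi_lZ_{j,xx}, & W^0|_\Sigma&=0,\\
LW^\Sigma&=0, & W^\Sigma|_\Sigma&=\frac{rK}{u}\,\nabla s\,\nabla s^\top .
\end{aligned}\tag{2.2}$$

*Proof.* (1) *Penalization.* The function $v=P-K+x$ solves $\min(Lv+rK,\;v-(x-K)^+)=0$. Let $\beta$ be smooth, convex, Lipschitz, and nonincreasing, with $\beta(0)=rK$ and $\beta=0$ on $[1,\infty)$. Put $\beta_\epsilon=\beta(\cdot/\epsilon)$. On $(0,T)\times(0,\bar x)$ let $v^\epsilon$ be the bounded solution of
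$$Lv^\epsilon+rK=\beta_\epsilon(v^\epsilon),\qquad v^\epsilon(t,\bar x)=\bar x-K .$$
We take a smooth convex initial value between $(x-K)^+$ and $(x-K)^++\epsilon$ that equals $(x-K)^+$ for $|x-K|\ge\epsilon$. In the variable $\log x$ the problem is uniformly parabolic with compatible data. Its solution therefore has bounded derivatives of all orders in that variable, which justifies the maximum principles below.

Since $P_\infty$ is convex, $LP_\infty\ge0$. Comparison gives
$$(x-K)^+\le v^\epsilon\le\min(\bar x-K,\;P_\infty-K+x+\epsilon).$$
On $Q$, the function $v^\epsilon$ is a supersolution of the obstacle problem and $v^\epsilon-\epsilon$ is a subsolution. Hence $0\le v^\epsilon-v\le\epsilon$, and $v=0$ for $x\le x_\infty$.

Put $q=v^\epsilon_x$. At $\bar x$ we have $0\le q\le1$ and $uq_x=r\bar x(1-q)\ge0$. Differentiating the equation once and twice, and using $\beta_\epsilon''q^2\ge0$, we get $0\le q\le1$ and $q_x\ge0$ everywhere. In particular, $v^\epsilon\le\epsilon+xq$.

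(2) *A barrier.* Let $\mathcal L=L-\beta_\epsilon'(v^\epsilon)$ and $E=e^{\Lambda t}(\bar x/x)^\lambda$. For $\lambda$ large, and then $\Lambda$ large,
$$\mathcal L(Eq)=E\Big[\Big(u_x+\frac{2\lambda u}{x}\Big)q_x+\Big(\Lambda+r+r\lambda-\frac{\lambda(\lambda+1)u}{x^2}\Big)q\Big]\ge xq_x+q .$$
On the other hand,
$$\mathcal L\,\partial_lv^\epsilon=\varphi_lq_x,\qquad \mathcal L(tv^\epsilon_t-v^\epsilon)=(u+tu_t)q_x+rxq-(r-\beta_\epsilon')v^\epsilon,$$
and $0\le(r-\beta_\epsilon')v^\epsilon\le rxq+\mathcal L\epsilon$. Comparing with $CEq+\epsilon$ and letting $\epsilon\to0$, we obtain
$$t|v_t|+|\nabla v|\le Cv_x\quad\text{in }Q\times U. \tag{2.3}$$
Thus $\{v>0\}=\{x>s\}$, where $s$ is locally Lipschitz in $(t,a)$ for $t>0$. The strong maximum principle gives $P>0$ in $Q$. Hence $s<K$, and $y=\min(v,P)$ has the same positivity set as $v$.

(3) *Smoothness.* By $L^p$ estimates, $v_x$ is continuous for $t>0$. In $\mathcal C$, away from $t=0$, the equation and (2.3) give $uv_{xx}=rK+O(v_x)$. The Legendre transform $\Psi(t,q)=xq-v$, with $q=v_x$, is therefore of class $C^{1,2}$ on a strip $0\le q\le q_0$. It solves the uniformly parabolic problem
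$$\Psi_t=rK-r\Psi-\frac{u(t,\Psi_q)}{\Psi_{qq}},\qquad\Psi(t,0)=0 .$$
Its difference quotients in $t$ and $a$ are bounded, vanish at $q=0$, and solve linear equations with equicontinuous coefficients. By $L^p$ estimates and repeated Schauder estimates, $\Psi$ is smooth and is Lipschitz in $a$ with values in every $C^n$, locally in $t>0$. The same follows for $s=\Psi_q(\cdot,0)$ and, after flattening $\Sigma$, for $v$.

(4) *Derivatives.* The difference quotients in $a$ are now precompact in every $C^n$. Each limit solves the first problem in (2.2), whose solution is unique. The identity $v_x(t,s)=0$ gives $\partial_ls=-uZ_{l,x}/(rK)$. This proves the $C^1$ dependence.

After flattening, $Z$ solves a linear problem whose coefficients and data are $C^1$ in $a$, so $Z$ is $C^1$ in $a$ as well. Differentiating its equation and the identity $Z(t,s)=0$ yields the rest of (2.2). Since $y$ and $Z$ vanish on $\Sigma$, their extensions by zero are differentiable in $\mathcal H$. $\square$

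For $g=(g_Q,g_T)\in\mathcal H$, let $p^g$ solve $L^*p=g_Q$ in $\mathcal C$, with $p(T)=g_T$ and zero lateral values. We extend it by zero. Call $g$ *regular* if it is smooth and vanishes near $\Sigma$ and near $x=\bar x$. In that case we set
$$\pi^g(t)=rK\,p^g_x(t,s(t)+).$$
For $\pi\in L^1(t_0,T)$ we write $\Gamma[\pi]=\int_{t_0}^T\pi\,\nabla s\,\nabla s^\top dt$.

**COROLLARY 2.2.** *The map $(a,g)\mapsto\pi^g$ extends to a continuous map $U\times\mathcal H\to L^1(t_0,T)$ that is linear and order preserving in $g$. Moreover, $\langle g,W^\Sigma\rangle=\Gamma[\pi^g]$.*

*Proof.* For regular $g\ge0$ we have $p^g\ge0$, hence $\pi^g\ge0$. Integrating the adjoint equation gives $\int_{t_0}^T up^g_x(t,s)\,dt\le\langle g,1\rangle$. Thus $\|\pi^g\|_{L^1}\le C\|g\|$, uniformly in $a$. Regular $g$ are dense, and for them continuity in $a$ follows from Schauder estimates. If $Lz=0$ in $\mathcal C$ and $z$ vanishes for $t\le t_0$ and at $\bar x$, Green's formula gives
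$$\langle g1_{\mathcal C},z\rangle=\frac1{rK}\int_{t_0}^T\pi^g\,(uz)|_\Sigma\,dt .$$
This identity extends to all $g$ and characterizes $\pi^g$. Now take $z=W^\Sigma$. $\square$

## 3. Least-squares formulation

For data $d=(y_d,y_T)\in\mathcal H$ we minimize
$$\mathcal J(a;d)=\tfrac12\|y(a)-d\|^2+R(a),\qquad a\in U .$$
Here $R$ is smooth on $\mathbb R^m$, for instance the Tikhonov term of [10]. With $g=y(a)-d$, section 2 gives
$$H:=\nabla^2\mathcal J=H_0+\Gamma[\pi^g],\qquad H_0:=\nabla^2R+\big(\langle Z_j,Z_l\rangle\big)_{jl}+\langle g,W^0\rangle . \tag{3.1}$$

Fix a sequence of uniform meshes with space step $h\to0$ and time step $k\to0$. No relation between the steps is needed. Let $L_h$ be the implicit Euler scheme with central differences $D$ and $D^2$. It coincides with linear finite elements when the trapezoidal rule is used for all terms except the second-order one.

Let $\mathcal N$ be the set of nodes off the parabolic boundary, and put $(z,z')_h=hk\sum_{\mathcal N}zz'$. Grid functions are interpolated linearly in $x$ and are constant on each interval $(t-k,t]$. The discrete state $y_h(a)$ solves
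$$\xi_h=L_hP_h=By_h+L_hP_0\ge0,\qquad y_h\ge0,\qquad\xi_hy_h=0 .$$
We consider only meshes with $u>rxh/2$ at all nodes, so that $B=B(a)$ is an M-matrix. The discrete objective $\mathcal J_h$ is $\mathcal J$ with $y_h$ in place of $y$.

For $g\in\mathcal H$ define the load vector $[g]$ by $([g],z)_h=\langle g,z\rangle$. As in [10, (6.1)–(6.7)], a point $a$ is *C-stationary* if there are $p$ and $\vartheta$ with
$$\begin{gathered}
B^\top p=[y_h-d]+\vartheta,\qquad \partial_lR+(p,\varphi_lD^2P_h)_h=0\quad(1\le l\le m),\\
y_h\vartheta=0,\qquad p\,\xi_h=0,\qquad p\,\vartheta\le0 .
\end{gathered}\tag{3.2}$$
A node is *inactive* if $y_h>0$, *strongly active* if $\xi_h>0$, and *biactive* otherwise. The biactive set is denoted by $I=I(a)$, and $t_b$ is the time of the node $b$.

Put $|||z|||^2=\|z\|_{\mathcal V}^2+\|z(T)\|_{L^2}^2$. For large $\Lambda$ and fine meshes, summation by parts gives
$$(Bz,e^{-\Lambda t}z)_h\ge c\,|||z|||^2,\qquad|(\varphi D^2f,z)_h|\le C\|f\|_{\mathcal V}\|z\|_{\mathcal V} \tag{3.3}$$
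for smooth $\varphi$ and for $z$ vanishing on the parabolic boundary. If $f_h\to f$ and $z_h\rightharpoonup z$ in $\mathcal V$, then $(\varphi D^2f_h,z_h)_h\to-\int_Qf_x(\varphi z)_x$. The lower-order terms converge in the same way.

**LEMMA 3.1.**

(i) *We have $0\le\xi_h\le rK$, and $D^2P_h>0$ at biactive nodes.*

(ii) *Uniformly in $a$, $y_h\to y$ in $L^\infty(Q)$ and in $\mathcal V$.*

(iii) *Let $\delta>0$. On fine meshes, uniformly in $a$, a node with $t\ge t_0/2$ is inactive if $x\ge s+\delta$ and strongly active if $x\le s-\delta$.*

*Proof.* (i) A zero of $P_h$ in $\mathcal N$ would propagate to $\underline x$, so $P_h>0$. Hence $y_h$ and $v=P_h-K+x$ have the same zeros in $\mathcal N$. At these zeros, $\xi_h=L_hv+rK\le rK$.

On one time level, with $v^-$ the preceding level, the scheme reads
$$(k^{-1}+r)v_i+rK-k^{-1}v_i^-=\xi_i+\alpha_i(v_{i+1}-v_i)+\alpha_i'(v_{i-1}-v_i),$$
where $\alpha_i,\alpha'_i>0$. The maximum principle gives $v<\bar x-K$ at interior nodes. Assume inductively that $v^-$ is nondecreasing. We claim that $\xi_i=0$ implies $v_j>v_i$ for all $j>i$.

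Otherwise, maximize $v_i-v_j\ge0$ over such pairs, taking $j$ as large as possible. Then $j$ is interior, $v_{i\pm1}\le v_i$, $v_{j-1}\ge v_j$, and $v_{j+1}>v_j$. This leads to the contradiction
$$(k^{-1}+r)v_i+rK\le k^{-1}v_i^-\le k^{-1}v_j^-<(k^{-1}+r)v_j+rK .$$
The claim closes the induction. At a biactive node it gives $h^2D^2P_h=v_{i-1}+v_{i+1}>0$.

(ii) For fixed $\epsilon$ and fine meshes, $v^\epsilon+\epsilon$ is a discrete supersolution and $v^\epsilon-2\epsilon$ is a discrete subsolution. This proves uniform convergence.

Next let $a_h\to a$. Let $\tilde y$ be smooth, zero on the parabolic boundary, and close to $y(a)$ in $\mathcal W$. For $e_h=y_h-\tilde y$, (3.3) gives
$$c\,|||e_h|||^2\le(\xi_h-L_h(P_0+\tilde y),e^{-\Lambda t}e_h)_h .$$
So $e_h$ is bounded in $\mathcal V$, and it tends to $y-\tilde y$ weakly in $\mathcal V$ and uniformly. By (i), the upper limit of the right side is at most $C\|y-\tilde y\|_{\mathcal V}$. Let $\tilde y\to y$.

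(iii) The first assertion follows from (ii). Now let $(t^*,x^*)$ be a node with $t^*\ge t_0/3$ and $x^*\le s-\delta/2$. On a backward cylinder of fixed size at this node, $y_h\to0$ uniformly. For small $c_1>0$, the function $c_1((x-x^*)^2+t^*-t)$ is a discrete supersolution there. On fine meshes it dominates $y_h$ on the parabolic boundary of the cylinder, so $y_h(t^*,x^*)=0$. For $x\le s-\delta$ the state therefore vanishes on the whole stencil, and $\xi_h=rK$. $\square$

We use the standard constraint qualification for MPECs [16].

**(A2)** On all sufficiently fine meshes and for all $a\in U$, the gradients in $(a,y)$ of those constraints $y_b\ge0$ and $(By+L_hP_0)_b\ge0$ that are active at $(a,y_h(a))$ are linearly independent.

The next result adapts the transversality argument of [17]. Only the reference volatility needs to be perturbed.

**PROPOSITION 3.2.** *Fix $U$, the functions $\varphi_l$, and the meshes. Then (A2) holds for a residual set of the functions $u_0/x^2\in C^\infty$ allowed by (A1).*

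*Proof.* Fix a mesh and a partition of $\mathcal N$ into the three types of nodes. Regard the nodal values of $u_0$ as additional variables. The active constraints then have a surjective derivative. Indeed, one prescribes the variation of $y$ at the active nodes and solves a principal subsystem of $B$ at the inactive nodes. The equation at each $b\in I$ is then adjusted through $u_0(b)$, whose coefficient $-D^2P_h(b)$ is nonzero by Lemma 3.1(i).

By the parametric Sard theorem, the nodal vectors for which LICQ fails at some $a$ form a null set. This set is $\sigma$-compact, because LICQ is an open condition, and so it is meager. Nodal evaluation is continuous and open on $C^\infty$, and there are countably many meshes. $\square$

From now on we assume (A2).

## 4. Frozen problem

For $\omega\in[0,1]^{\mathcal N}$ let $y_h(a,\omega)$ solve the linear system
$$\omega\,\xi+(1-\omega)\,y=0,\qquad\xi=By+L_hP_0 . \tag{4.1}$$
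Its matrix $B_\omega=\operatorname{diag}(\omega)B+\operatorname{diag}(1-\omega)$ is a nonsingular M-matrix. We call $\omega$ *compatible* with $a$ if it equals $1$ at the inactive nodes and $0$ at the strongly active nodes. In that case $y_h(a,\omega)=y_h(a)$.

For $g\in\mathcal H$ put
$$w^g=B_\omega^{-\top}[g],\qquad p=\omega w^g,\qquad\vartheta=-(1-\omega)w^g . \tag{4.2}$$
The map $g\mapsto w^g$ is linear and order preserving. For compatible $\omega$, the pair $(p,\vartheta)$ satisfies $B^\top p=[g]+\vartheta$ and the second line of (3.2). Every such pair arises in this way: take $\omega_b=p_b/(p_b-\vartheta_b)$ on $I$, with $\omega_b$ arbitrary if $p_b=\vartheta_b=0$.

### 4.1. Derivatives

Write $Z_h=\nabla y_h(a,\omega)$ and $W_h=\nabla^2y_h(a,\omega)$. Let $\zeta_\delta=\zeta((x-s(t))/\delta)$, where $\zeta$ is smooth, equal to $0$ on $(-\infty,1]$, and equal to $1$ on $[2,\infty)$.

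**LEMMA 4.1.** *The norms $|||Z_h|||$ and $|||W_h|||$ are bounded uniformly in $h$, $a$, and $\omega$. Uniformly over compatible pairs $(a,\omega)$, we have $Z_h\to Z$ and $W_h\to W^0$ in this norm.*

*Proof.* Each of $y_h$, $Z_{h,l}$, and $W_{h,jl}$ solves $\omega(Bz_h-f_h)+(1-\omega)z_h=0$. The respective right sides $f_h$ are
$$-L_hP_0,\qquad\varphi_lD^2(P_0+y_h),\qquad\varphi_jD^2Z_{h,l}+\varphi_lD^2Z_{h,j}.$$
Thus $z_h(Bz_h-f_h)\le0$ at every node, and (3.3) gives the bounds.

Let $a_h\to a$ with compatible $\omega_h$. We treat first $z=Z_l$ and then $z=W^0_{jl}$. Put $e_h=z_h-\zeta_\delta z$. Since $\omega_h=1$ on the support of $\zeta_\delta z$,
$$c\,|||e_h|||^2\le(f_h-B(\zeta_\delta z),e^{-\Lambda t}e_h)_h .$$
Every weak limit of $e_h$ vanishes outside $\mathcal C$ by Lemma 3.1(iii), so it is a test function for (2.2). We pass to the limit on the right, using Lemma 3.1(ii) in the first case and the convergence of $Z_h$ in the second. The upper limit is at most $C\|z-\zeta_\delta z\|_{H^1(Q)}$. This tends to zero with $\delta$, because $z$ is Lipschitz and vanishes on $\Sigma$. $\square$

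Put $c_b=hk\,(y_b-\xi_b)$ for the solution of (4.1). Differentiating (4.1) gives
$$\partial_{\omega_b}\langle g,y_h(a,\omega)\rangle=w^g_b\,c_b . \tag{4.3}$$
Let $\mathcal M\subset U$ be the set of parameters that produce a given partition of the nodes into the three types. For compatible $\omega$, it is locally given by $c_b(\cdot,\omega)=0$, $b\in I$. The common kernel $\mathcal T$ of the vectors $\nabla c_b$, $b\in I$, is isomorphic to the null space of the linearized active constraints. By (A2) it has dimension $m-|I|$.

Hence the vectors $\nabla c_b$ are independent, $|I|\le m$, and $\mathcal M$ is a manifold with tangent space $\mathcal T$. Also $t_b>t_0$ for $b\in I$, since $\nabla c_b=0$ at the other times.

Let $\mathcal G_h$ be the union of the $m$-dimensional cells $\mathcal M\times(0,1)^I$ of compatible pairs. We equip it with the measure
$$d\mathfrak m_h=\Big|\bigwedge_{b\in I}\nabla c_b\Big|\;d\mathrm{vol}_{\mathcal M}(a)\,d\omega_I .$$
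Suppose that a smooth function $f(a,\omega)$ satisfies $\partial_{\omega_b}f=w_bc_b$ with smooth $w_b$. On a cell we then have $\partial_{\omega_b}\nabla f=w_b\nabla c_b\in\mathcal T^\perp$. The differential of $\nabla f:\mathcal G_h\to\mathbb R^m$ is therefore block triangular, and its Jacobian relative to $\mathfrak m_h$ is
$$\big|\det(\nabla^2f|_{\mathcal T})\big|\prod_{b\in I}|w_b| . \tag{4.4}$$
Here $|_{\mathcal T}$ denotes restriction of a quadratic form. Empty products and determinants equal one.

### 4.2. Weights at biactive nodes

For $\phi_\pm\in C([t_0,T])$ put
$$F(t,w)=\phi_+(t)w^++\phi_-(t)w^-,\qquad w^\pm=\max(\pm w,0).$$
We show that applying $F$ to the weights $w_b^g$ has nearly the same effect as changing $g$.

Fix $a_0\in U$, and let $X$ and $X'$ be quantities depending on the mesh, a compatible pair $(a,\omega)$, and a node $b\in I(a)$. We write $X\sim_\epsilon X'$ if there is $e\in\mathcal H$ with $e\ge0$ and $\|e\|\le\epsilon$ such that $|X-X'|\le w_b^e$ on all fine meshes and for all $a$ in a fixed neighborhood of $a_0$. We write $X\sim X'$ if this holds for every $\epsilon>0$. In this subsection all continuous objects are taken at $a_0$.

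**LEMMA 4.2.** *For every $g\in\mathcal H$ and $\epsilon>0$ there is $\tilde g\in\mathcal H$ with*
$$F(t_b,w_b^g)\sim_\epsilon w_b^{\tilde g},\qquad\|\pi^{\tilde g}-F(\cdot,\pi^g)\|_{L^1}\le\epsilon .$$

*Proof.* Let $\mathcal N'$ be the set of nodes with $t>t_0$ that are not strongly active. The rows of $B_\omega^\top$ indexed by $\mathcal N'$ involve only unknowns in $\mathcal N'$, and they form an M-matrix. Therefore
$$|B_\omega^\top z-[g]|\le[e]\ \text{ on }\mathcal N'\quad\Longrightarrow\quad|z_b-w^g_b|\le w_b^e\ \text{ on }I. \tag{4.5}$$
Together with Lemma 3.1(iii), this gives $w_b^g\sim w_b^{g1_{\mathcal C}}$. Times before $t_0/2$ play no role, and we disregard them.

Call $\psi$ *admissible* if it is smooth on $[t_0/2,T]\times\overline\Omega$ and vanishes on $\Sigma$ and at $\bar x$. Put $g_\psi=(L^*\psi,\psi(T))$, so that $\pi^{g_\psi}=rK\psi_x|_\Sigma$. Since $[1]=1+k^{-1}1_{\{t=T\}}$, consistency of the scheme gives
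$$|B^\top\psi-[g_\psi]|\le o(1)\,[1]\quad\text{on }\mathcal N'\quad\text{as }h,k\to0,\ a\to a_0 . \tag{4.6}$$

(1) *If $\psi$ is admissible and $\psi_x=0$ on $\Sigma$, then $w_b^{g_\psi}\sim0$.* Here $\psi=O(|x-s|^2)$. So $g_{\zeta_\delta\psi}-g_\psi1_{\mathcal C}$ is bounded uniformly in $\delta$ and is supported in a strip of width $2\delta$. It thus tends to zero in $\mathcal H$. The grid function $z=\zeta_\delta\psi$ is supported at inactive nodes, so $B_\omega^\top z=B^\top z$ and $z=0$ on $I$. Now apply (4.5) and (4.6).

(2) *If $\psi$ is admissible and $\rho(t)$ is smooth, then $w_b^{g_{\rho\psi}}\sim\rho(t_b)w_b^{g_\psi}$.* Let $p$ and $\vartheta$ be given by (4.2) for $g_\psi$. We first show that, for small $\delta$, eventually
$$|p-\psi|\le C\delta\quad\text{on }\mathcal D=\{t>t_0,\ x\ge s-2\delta\}\cap\mathcal N. \tag{4.7}$$
Choose $C_1>0$ with $|\psi|\le C_1\delta$ for $|x-s|\le2\delta$. For large $\Lambda$, the function $E=e^{\Lambda(T-t)}$ satisfies $B^\top E\ge c\,[1]$. Let $z=p-\psi-C_1\delta E$ and $\mathcal D_+=\mathcal D\cap\{z>0\}$.

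At a node of $\mathcal D_+$, either $x\ge s+\delta$ or $p>0$. In both cases $\vartheta\le0$ and the node lies in $\mathcal N'$, so the nodes of its adjoint stencil lie in $\mathcal D$. By (4.6), $B^\top z<0$ on $\mathcal D_+$. The M-matrix property forces $\mathcal D_+=\emptyset$. The same argument for $-\psi$ completes (4.7).

With $p(T+k)=0$ we have the exact identity
$$B_\omega^\top(\rho\,w^{g_\psi})=\rho\,[g_\psi]-\frac{\rho(t+k)-\rho(t)}{k}\,p(t+k).$$
Moreover, $g_{\rho\psi}=\rho g_\psi-(\rho'\psi,0)$. By (4.7), the right side of the identity differs from $[g_{\rho\psi}]$ by at most $C\delta\,[1]$ on $\mathcal N'$. Assertion (2) follows from (4.5).

(3) *A positive reference.* Put
$$n=(x-s)(\bar x-x),\qquad\psi_0=e^{-\Lambda t}(1-e^{-\lambda n}).$$
For a bounded function $c_0$ we have
$$e^{\Lambda t}L^*\psi_0=(\Lambda+c_0)(1-e^{-\lambda n})+e^{-\lambda n}\big(u\lambda^2n_x^2+O(\lambda)\big).$$
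Since $n_x\ne0$ where $n=0$, this is nonnegative in $\mathcal C$ for $\lambda$ large and then $\Lambda$ large. Thus $g_0=g_{\psi_0}1_{\mathcal C}\ge0$, and so $w^{g_0}\ge0$.

Given an admissible $\psi$, put $\rho=(\psi_x/\psi_{0,x})|_\Sigma$. Applying (1) to $\psi-\rho\psi_0$ and (2) to $\psi_0$, we find
$$w_b^{g_\psi}\sim\rho(t_b)\,w_b^{g_0},\qquad\pi^{g_\psi}=\rho\,\pi^{g_0}. \tag{4.8}$$

(4) *Conclusion.* Approximate $g$ in $\mathcal H$ by a regular $g'$. Extend $p^{g'}|_{\mathcal C}$ to an admissible $\psi$, so that $g_\psi=g'$ in $\mathcal C$, and let $\rho$ be as in (4.8). The function $F$ is Lipschitz and positively homogeneous in $w$, while $w^{g_0}$ and $\pi^{g_0}$ are nonnegative. Up to errors of size $C\|g-g'\|$ in the two required senses, we may therefore replace
$$F(t_b,w_b^g)\ \text{ by }\ F(t_b,\rho(t_b))\,w_b^{g_0},\qquad F(\cdot,\pi^g)\ \text{ by }\ F(\cdot,\rho)\,\pi^{g_0}.$$
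Choose a smooth $\tilde\rho$ uniformly close to $F(\cdot,\rho)$. By (4.8), $\tilde g=g_{\tilde\rho\psi_0}$ has the stated properties. $\square$

## 5. Stationary points in the limit of fine meshes

Lemma 4.1 shows that the frozen second derivatives lose the term $W^\Sigma$. The next proposition recovers it from the cells with $I\ne\emptyset$.

We use two facts from convex analysis. The first concerns the Monge–Ampère measure $A\mapsto|\partial f(A)|$ of a convex function $f$. It is weakly continuous under locally uniform convergence, and it equals $\det\nabla^2f\,da$ if $f\in C^2$ [8, Chapter 1]. The second is Danskin's theorem: for the maximum of a compact smooth family of convex functions, the subdifferential is the convex hull of the gradients of the maximizing members.

**PROPOSITION 5.1.** *Let $g\in\mathcal H$ and $\chi\in C_c(U)$, and let $S$ be a continuous field of symmetric matrices on $U$. Then*
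$$\int_{\mathcal G_h}\chi\,\det(S|_{\mathcal T})\prod_{b\in I}w_b^g\;d\mathfrak m_h\longrightarrow\int_U\chi\,\det\big(S+\Gamma[\pi^g]\big)\,da . \tag{5.1}$$

*Proof.* First let $g\ge1$, so that $w^g>0$. By Lemma 4.1, for every sufficiently positive definite constant matrix $A$, all the functions
$$f_h(a,\omega)=\tfrac12a^\top Aa+\langle g,y_h(a,\omega)\rangle$$
satisfy $\nabla^2f_h\succeq\mathrm{Id}$. Furthermore,
$$\langle g,y_h(a)-y_h(a,\omega)\rangle=\big(w^g,\ \omega\,\xi_h(a)+(1-\omega)\,y_h(a)\big)_h\ge0,$$
with equality exactly for compatible $\omega$. Hence $f_h(a):=\max_\omega f_h(a,\omega)$ is strongly convex and converges uniformly to $\frac12a^\top Aa+\langle g,y(a)\rangle$.

Fix $a$. By (4.2), the map $\omega\mapsto p$ is a bijection from the compatible $\omega$ onto the convex set defined by
$$\vartheta=B^\top p-[g],\qquad y_h\vartheta=p\,\xi_h=0,\qquad p\ge0\ge\vartheta\ \text{ on }I .$$
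The gradient, given by $\partial_lf_h(a,\omega)=(Aa)_l+(p,\varphi_lD^2P_h)_h$, is an affine function of $p$. It is injective on this set by (A2). By Danskin's theorem, $\omega\mapsto\nabla f_h(a,\omega)$ is thus a bijection onto $\partial f_h(a)$.

Subdifferentials at different points are disjoint. The faces on which $\omega_b\in\{0,1\}$ for some $b\in I$ have dimension less than $m$, so their images are null sets. By (4.3), (4.4), and the area formula, the Monge–Ampère measure of $f_h$ is the projection to $U$ of
$$\det\big((A+\langle g,W_h\rangle)|_{\mathcal T}\big)\prod_{b\in I}w_b^g\;\mathfrak m_h .$$
It converges weakly to $\det(A+\langle g,W^0\rangle+\Gamma[\pi^g])\,da$.

The determinant in the last display is at least one. So the measures $\prod_bw_b^g\,\mathfrak m_h$ have uniformly bounded mass over compact subsets of $U$. By Lemma 4.1 we may then replace $W_h$ by $W^0$, which proves (5.1) for $S=A+\langle g,W^0\rangle$.

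Both sides are polynomials of degree at most $m$ in $A$. Convergence for an open set of $A$ therefore implies convergence for all symmetric $A$. For general $S$, use a fine partition of unity and freeze $S-\langle g,W^0\rangle$ on each piece. The mass bound controls the error.

Finally, write an arbitrary $g$ as $g_1-g_2$ with $g_1,g_2\ge1$. For $z_1g_1+z_2g_2$, both sides of (5.1) are polynomials of degree at most $m$ in $(z_1,z_2)$. Convergence holds for $z_1,z_2\ge1$, hence also at $(1,-1)$. $\square$

We now perturb the data. Let $d_\theta=d^*+\sum_{l=1}^m\theta_l\eta_l$ with $d^*,\eta_l\in\mathcal H$, and put $M(a)=(\langle Z_j,\eta_l\rangle)_{jl}$.

**(A3)** At some $a^*\in U$ we have $\nabla\mathcal J(a^*;d^*)=0$, the matrices $H$ and $H_0$ are positive definite, and $M$ is invertible.

A point $a$ near $a^*$ is critical for $d_\theta$ exactly when
$$\theta=\Theta(a):=M(a)^{-1}\nabla\mathcal J(a;d^*).$$
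We have $\nabla\Theta=M^{-1}H$, with $H$ taken for the data $d_{\Theta(a)}$. Fix a small open ball $V\Subset U$ about $a^*$ such that $\Theta$ is a diffeomorphism near $\overline V$, and such that $H$ and $H_0$ are positive definite for $a\in\overline V$ and $\theta\in\Theta(\overline V)$.

Let $\theta$ be random with a density $\gamma\in C_c(\Theta(V))$. The continuous problem then has exactly one critical point in $V$, its minimizer $\Theta^{-1}(\theta)$. In the statements below, $H$, $H_0$, $\Gamma$, and $\pi=\pi^{y-d_\theta}$ are evaluated at this minimizer. Let $\mathcal S_h$ be the set of discrete C-stationary points in $V$.

**THEOREM 5.2.** *Assume (A1)–(A3), and let $\theta$ be as above. On fine meshes, almost surely, $\mathcal S_h$ is finite and $p_b\vartheta_b<0$ at every biactive node of every point of $\mathcal S_h$. For all $\phi_\pm\in C([t_0,T])$,*
$$\mathbb E\sum_{a\in\mathcal S_h}\ \prod_{b\in I(a)}\phi_{\operatorname{sign}p_b}(t_b)\ \longrightarrow\ \mathbb E\,\frac{\det\big(H_0+\Gamma[\phi_+\pi^++\phi_-\pi^-]\big)}{\det H}. \tag{5.2}$$

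*Proof.* Let $\mathcal J_h(a,\omega;d)$ be the objective with state $y_h(a,\omega)$, let $H_h$ be its Hessian in $a$, and put $M_h=(\langle Z_{h,j},\eta_l\rangle)_{jl}$. By (4.2), a point $a$ belongs to $\mathcal S_h$ exactly when, for some compatible $\omega$,
$$\theta=\Theta_h(a,\omega):=M_h^{-1}\nabla\mathcal J_h(a,\omega;d^*).$$
By Lemmas 3.1 and 4.1, $M_h\to M$, $\Theta_h\to\Theta$, and $H_h\to H_0$, uniformly over compatible pairs with $a\in\overline V$.

Put $\hat g=y_h(a)-d_{\Theta_h(a,\omega)}$. Implicit differentiation, (4.3), and (4.4) show that $\Theta_h$ has the Jacobian
$$|\det M_h|^{-1}\det(H_h|_{\mathcal T})\prod_{b\in I}|w_b^{\hat g}| .$$
Almost surely, $\theta$ is neither a critical value of $\Theta_h$ nor in the image of a lower-dimensional face. Then $0<\omega_b<1$ and $w_b^{\hat g}\ne0$ on $I$. Consequently $p_b\vartheta_b<0$, and $p_b$ has the sign of $w^{\hat g}_b$. By (A2) the multipliers are unique, and hence so is $\omega$. The area formula now expresses the left side of (5.2) as
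$$\int_{\mathcal G_h\cap\{a\in V\}}\frac{\gamma(\Theta_h)}{|\det M_h|}\det(H_h|_{\mathcal T})\prod_{b\in I}F(t_b,w_b^{\hat g})\;d\mathfrak m_h .$$

There is a fixed $G\in\mathcal H$ with $|F(t_b,w_b^{\hat g})|\le w_b^G$, namely a multiple of $1+|d^*|+\sum_l|\eta_l|$. By Proposition 5.1 the integral is finite, which for $\phi_\pm=1$ shows that $\mathcal S_h$ is almost surely finite. The same bound allows us to replace $\Theta_h$, $M_h$, and $H_h$ by their limits.

Write $g(a)=y(a)-d_{\Theta(a)}$. It remains to prove, for $0\le\chi\in C_c(V)$, that
$$\int\chi\det(H_0|_{\mathcal T})\prod_{b}F(t_b,w_b^{\hat g})\,d\mathfrak m_h\to\int\chi\det\big(H_0+\Gamma[F(\cdot,\pi^{g(a)})]\big)\,da . \tag{5.3}$$
Indeed, the choice $\chi=\gamma(\Theta)/|\det M|$ and the substitution $\theta=\Theta(a)$ then give (5.2).

Fix $\epsilon\in(0,1)$ and $a_0\in V$, and take $\tilde g$ from Lemma 4.2 for $g(a_0)$. As the mesh is refined and $a\to a_0$, we have $|\hat g-g(a_0)|\le o(1)(1+\sum_l|\eta_l|)$. Hence, near $a_0$ and on fine meshes,
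$$|F(t_b,w_b^{\hat g})-w_b^{\tilde g}|\le w_b^e,\qquad e\ge0,\quad\|e\|\le2\epsilon .$$
Expanding the products gives
$$\Big|\prod_bF(t_b,w_b^{\hat g})-\prod_bw_b^{\tilde g}\Big|\le\prod_bw_b^{G+e}-\prod_bw_b^G .$$
Let $\chi$ be supported near $a_0$. By Proposition 5.1, the integral of the right side against $\chi\,\mathfrak m_h$ tends to
$$\int\chi\,\big[\det(\mathrm{Id}+\Gamma[\pi^{G+e}])-\det(\mathrm{Id}+\Gamma[\pi^G])\big]\,da\le C\epsilon\int\chi\,da .$$

With $w_b^{\tilde g}$ in place of $F$, the left side of (5.3) tends to $\int\chi\det(H_0+\Gamma[\pi^{\tilde g}])\,da$, again by Proposition 5.1. After the neighborhood is shrunk, Lemma 4.2 and Corollary 2.2 place this within $C\epsilon\int\chi\,da$ of the right side of (5.3). The constants do not depend on $a_0$ or $\epsilon$. A finite partition of unity, followed by $\epsilon\to0$, proves (5.3). $\square$

Let $\ell_1,\dots,\ell_m>-1$ be the eigenvalues of $H_0^{-1}\Gamma[\pi]$.

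**COROLLARY 5.3.** *Let the assumptions of Theorem 5.2 hold.*

(i) *The mean numbers of C-stationary points, local minimizers, and strictly complementary C-stationary points in $V$ tend, respectively, to*
$$\mathbb E\,\frac{\det(H_0+\Gamma[|\pi|])}{\det H},\qquad\mathbb E\,\frac{\det(H_0+\Gamma[\pi^+])}{\det H},\qquad\mathbb E\,\frac{\det H_0}{\det H}.$$

(ii) *Suppose that $\pi\ge0$ almost surely, as is the case if $y\ge d_\theta$ at the minimizer. With probability tending to one, $\mathcal S_h$ consists of a single point $a_h$. Jointly with $\theta$, the point process $\sum_{b\in I(a_h)}\delta_{t_b}$ converges in law to a process which, given $\theta$, is determinantal on $[t_0,T]$ with kernel (1.1). Given $\theta$, its number of points is a sum of independent Bernoulli variables with means $\ell_j/(1+\ell_j)$. In particular,*
$$\mathbb P(a_h\text{ is strictly complementary})\longrightarrow\mathbb E\prod_{j=1}^m\frac1{1+\ell_j}.$$

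*Proof.* (i) Under (A2), local minimizers are strongly stationary [16]. This means that they satisfy (3.2) with $p\ge0\ge\vartheta$ on $I$. Conversely, let $p>0>\vartheta$ on $I$, and relax complementarity on $I$ to $y_b,\xi_b\ge0$. The critical cone of the relaxed program is parametrized by $\mathcal T$, and the Hessian of its Lagrangian there is $H_h|_{\mathcal T}\succ0$. The point is thus a strict local minimizer. Now take $(\phi_+,\phi_-)=(1,1)$, $(1,0)$, and $(0,0)$ in (5.2).

(ii) Since $\mathcal J_h\to\mathcal J$ uniformly, the minimum of $\mathcal J_h$ over $\overline V$ is attained in $V$ on fine meshes. Hence $|\mathcal S_h|\ge1$, while $\mathbb E|\mathcal S_h|\to1$ by (i). For continuous $0\le\phi\le1$, (5.2) therefore gives
$$\mathbb E\prod_{b\in I(a_h)}\phi(t_b)\to\mathbb E\det\big(\mathrm{Id}+H^{-1}\Gamma[(\phi-1)\pi]\big)=\mathbb E\det\big(\mathrm{Id}+(\phi-1)\mathsf K\big).$$
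The last determinant is the generating functional of the determinantal process with kernel $\mathsf K$. Thus the Laplace functionals converge. Joint convergence follows on multiplying $\gamma$ by positive continuous functions and normalizing.

The nonzero eigenvalues of $\mathsf K$ are the nonzero numbers among $\ell_j/(1+\ell_j)\in[0,1)$. The number of points of such a process is a sum of independent Bernoulli variables with these means [11]. $\square$

By Lemma 3.1(iii), the biactive nodes themselves converge to the corresponding points $(t,s(t))$ of the exercise boundary.

## 6. The active-set-Newton solver

We consider the solver of [10, section 6] without its interior point variables, since the bounds on $u$ are inactive here. Given $(a,p)$, it restores feasibility by computing $y_h(a)$. It then takes a Newton step, with the active set frozen, for the state equation and
$$\begin{gathered}
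p=0\ \text{ on }\{y_h=0\},\qquad B^\top p=[y_h-d]\ \text{ on }\{y_h>0\},\\
\partial_lR+(p,\varphi_lD^2P_h)_h=0\quad(1\le l\le m).
\end{gathered}\tag{6.1}$$

**THEOREM 6.1.** *Assume (A1)–(A3).*

(i) *In the setting of Corollary 5.3(ii), consider the event that the residual of (6.1) has a positive infimum over all $a\in\overline V$ and all $p$. Its probability tends to $1-\mathbb E\prod_j(1+\ell_j)^{-1}$. On this event, no sequence of iterates in $\overline V$ drives the residual to zero.*

(ii) *Take the data $d^*$, and let $p^*$ be the adjoint state at $a^*$. Let $(a,p)$ be near $(a^*,p^*)$ in $\mathbb R^m\times L^2(t_0/2,T;H_0^1)$, and let $p_h\to p$ in the latter space. The parameter produced by one step from $(a,p_h)$ converges under mesh refinement to a point $a^+$, and*
$$a^+-a^*=-H_0^{-1}\Gamma[\pi]\,(a-a^*)+o(|a-a^*|)\quad\text{as }(a,p)\to(a^*,p^*).$$

*Proof.* (i) Suppose that the residual tends to zero along a sequence. Passing to a subsequence, we may assume that the active set is constant and that $a$ converges. Then $p$ converges too, because principal submatrices of $B$ are invertible.

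The indicator $\omega$ of the constant inactive set is compatible with the limit $a$, and $\theta=\Theta_h(a,\omega)$. On fine meshes this forces $a\in V$. Since $\omega$ takes only the values $0$ and $1$, and $\theta$ almost surely avoids the images of the lower-dimensional faces, we get $I(a)=\emptyset$. Conversely, a strictly complementary stationary point solves (6.1). Now apply Corollary 5.3(ii).

(ii) Let $\omega=1_{\{y_h>0\}}$. Eliminating the increments of the state and the adjoint state leaves $H_h[p_h]\,da=-\nabla\mathcal J_h(a,\omega;d^*)$, where
$$H_h[p]_{jl}=\partial_j\partial_lR+\langle Z_{h,j},Z_{h,l}\rangle+(p,\ \varphi_jD^2Z_{h,l}+\varphi_lD^2Z_{h,j})_h .$$
By Lemma 4.1, this matrix tends to a matrix $H[a,p]$ that is continuous in $(a,p)$. Green's formula and (2.2) give $H[a^*,p^*]=H_0$. Hence $a^+=a-H[a,p]^{-1}\nabla\mathcal J(a;d^*)$, and (3.1) gives the expansion. $\square$

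Thus the limiting step does not reduce the parameter error superlinearly in all directions unless $\Gamma[\pi]=0$. It amplifies the error in some direction if some $\ell_j>1$.

## 7. An example and the scope of the results

The effects described above can be arbitrarily large. Take $m=1$, with $\varphi_1>0$ in $Q$ for $t>t_0$, and let $\eta_1=1$ and $a^*\in U$. We have $P_{xx}\ge0$, with strict inequality in $\mathcal C$ near $\Sigma$. The maximum principle and Hopf's lemma therefore give $M>0$ and $\partial_1s(T)<0$. For $\lambda,\delta>0$ set
$$g=\pm\Big(\delta+\frac\lambda\delta\,\big(0,\,1_{(s(T),s(T)+\delta)}\big)\Big),\qquad d^*=y(a^*)-g .$$
Let $R=\frac\nu2(a-a_{\rm ref})^2$, with $\nu>0$ and $a_{\rm ref}=a^*+\langle g,Z\rangle/\nu$. Then $a^*$ is critical. As $\delta\to0$, (2.2) gives
$$H_0\to\nu+\|Z\|^2,\qquad\Gamma[\pi]\to\pm\lambda\,\frac{rK}{u(T,s(T))}\,(\partial_1s(T))^2 .$$
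So (A3) can be met with $\ell_1$ arbitrarily close to any number in $(-1,\infty)$. For small $V$, the residual keeps its sign.

With the upper sign, the limiting probability of strict complementarity is $\mathbb E(1+\ell_1)^{-1}$, which can be arbitrarily small. With the lower sign, the same expression is the limiting mean number of discrete local minimizers, and it can be arbitrarily large. In both cases the continuous objective is strictly convex on $V$.

The matrix $\Gamma[\pi]$ is linear in the residual. The effects are therefore weak for nearly attainable data, which is consistent with the successful computations in [10]. Our proofs give no rate in the mesh size. They do not cover parameters that act up to expiry, or a number of parameters that grows with the mesh.

## REFERENCES

[1] Y. ACHDOU, *An inverse problem for a parabolic variational inequality arising in volatility calibration with American options*, SIAM J. Control Optim., 43 (2005), pp. 1583–1615.

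[2] Y. ACHDOU AND O. PIRONNEAU, *Computational Methods for Option Pricing*, SIAM, Philadelphia, 2005.

[3] J.-M. AZAÏS AND M. WSCHEBOR, *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, NJ, 2009.

[4] E. BAYRAKTAR AND H. XING, *Analysis of the optimal exercise boundary of American options for jump diffusions*, SIAM J. Math. Anal., 41 (2009), pp. 825–860.

[5] C. CHRISTOF AND G. WACHSMUTH, *Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control*, arXiv:2112.12018, 2021.

[6] A. COLESANTI AND D. HUG, *Hessian measures of semi-convex functions and applications to support measures of convex bodies*, Manuscripta Math., 101 (2000), pp. 209–238.

[7] T. DE ANGELIS AND D. LAMBERTON, *A probabilistic approach to continuous differentiability of optimal stopping boundaries*, arXiv:2405.16636, 2024.

[8] C. E. GUTIÉRREZ, *The Monge–Ampère Equation*, Birkhäuser, Boston, 2001.

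[9] M. HINTERMÜLLER, *An active-set equality constrained Newton solver with feasibility restoration for inverse coefficient problems in elliptic variational inequalities*, Inverse Problems, 24 (2008), article 034017.

[10] M. HINTERMÜLLER AND M. H. TBER, *An inverse problem in American options as a mathematical program with equilibrium constraints: C-stationarity and an active-set-Newton solver*, SIAM J. Control Optim., 48 (2010), pp. 4419–4452.

[11] J. B. HOUGH, M. KRISHNAPUR, Y. PERES, AND B. VIRÁG, *Determinantal processes and independence*, Probab. Surv., 3 (2006), pp. 206–229.

[12] H. TH. JONGEN, J.-J. RÜCKMANN, AND V. SHIKHMAN, *MPCC: Critical point theory*, SIAM J. Optim., 20 (2009), pp. 473–484.

[13] D. KINDERLEHRER AND L. NIRENBERG, *Regularity in free boundary problems*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 4 (1977), pp. 373–391.

[14] G. M. LIEBERMAN, *Second Order Parabolic Differential Equations*, World Scientific, River Edge, NJ, 1996.

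[15] I. P. A. PAPADOPOULOS AND M. HINTERMÜLLER, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[16] H. SCHEEL AND S. SCHOLTES, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[17] S. SCHOLTES AND M. STÖHR, *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res., 26 (2001), pp. 851–863.

[18] S. SERFATY AND J. SERRA, *Quantitative stability of the free boundary in the obstacle problem*, Anal. PDE, 11 (2018), pp. 1803–1839.

[19] P. WANG, M. DÍAZ, AND L. JIANG, *Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization*, arXiv:2611.01384, 2026.
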